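# Terminal Velocity in Round, Winding Valleys: Two Weighted Velocities Are Optimal Among Stable Time-Invariant Momentum Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregated Momentum (AggMo) was designed to suppress oscillations without giving up the terminal velocity of a large damping coefficient. We determine how far this can be taken in a curved valley. The objective is half the squared distance to a curve with $k\ge3$ bounded derivatives, tilted by a small slope $\varepsilon$. The optimizer uses exact gradients and starts at rest on the floor. We prove that every time-invariant linear momentum method that has summable memory and is stable on quadratics has worst-case terminal velocity $O(\varepsilon^{1/(k+1)})$. For every $k\ge3$, AggMo attains this order with two velocities whose damping and separate learning rates are tuned to $k$ and $\varepsilon$. Under every stable tuning, classical momentum is limited to $O(\varepsilon^{1/k})$, Nesterov momentum to $O(\varepsilon^{1/3})$, and AggMo with its recommended $K$ equally weighted velocities to $O(\sqrt{K\varepsilon})$.

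## 1 Introduction

On a straight slope, momentum with damping coefficient $\beta$ multiplies the eventual speed of gradient descent by $1/(1-\beta)$. Lucas, Sun, Zemel and Grosse (2018) introduced AggMo to make large values of $\beta$ usable. It averages velocities with different coefficients, so that those with short memory damp the oscillations of those with long memory. Their Appendix E.1 shows AggMo following a sinusoidal valley in which classical momentum either stalls or oscillates. Their theory covers quadratics and convex regret, and does not explain this example.

In a straight valley, terminal velocity can be made arbitrarily large. Bends change this. They excite oscillations across the valley, which must be damped. But turning also changes the gradient, so the same damping slows the optimizer in every bend.

We resolve this trade-off, up to constants, for valleys with round walls and constant slope. If the floor has $k\ge3$ bounded derivatives, no stable time-invariant linear method with summable memory can guarantee a speed above order $\varepsilon^{1/(k+1)}$. This holds for any number of velocities and for weights of either sign.

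Two positively weighted velocities reach the limit, provided that the short-memory velocity has a very small weight. The resulting method is polynomially faster in the worst case than every stable tuning of classical or Nesterov momentum. Thus aggregation has a provable advantage over both, although the recommended equal weighting does not realize it for any fixed $K$.

## 2 Background: momentum in a valley

**Valleys.** Fix an integer $k\ge3$ and write $\theta=(x,y)\in\mathbb R\times\mathbb R^d$. A *floor* is a curve $\Gamma(X)=(X,c(X))$, where $c\in C^k(\mathbb R;\mathbb R^d)$, $c(0)=0$, and $|c^{(j)}|\le1$ for $1\le j\le k$. An example is $c=\sin$. The objective is

$$f(\theta)=U(\theta)-\varepsilon x,\qquad U(\theta)=\tfrac12\operatorname{dist}(\theta,\Gamma)^2 .$$

Its gradient is $n(\theta)-\varepsilon e_x$, where $n(\theta)$ is $\theta$ minus its nearest point on $\Gamma$, and $e_x=(1,0)$. Ties may be broken arbitrarily. They do not occur in our proofs.

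If $\theta=\Gamma(X)+n$ with $n=(\nu,r)$ orthogonal to $\Gamma'(X)$, Taylor's theorem gives

$$|\theta-\Gamma(X')|^2\ge|n|^2+\big(1-|r|\max|c''|\big)(X'-X)^2, \tag{1}$$

with the maximum taken between $X$ and $X'$. In particular, the nearest point is unique when the distance is less than one.

**Momentum methods.** A *method* is a real sequence $h$ with $\sum_j|h_j|<\infty$. Starting at $\theta_0=0$, it runs

$$\theta_{t+1}=\theta_t-\sum_{j=0}^t h_j\nabla f(\theta_{t-j}). \tag{2}$$

Let $H(z)=\sum_{j\ge0}h_jz^{-j}$. The method is *stable* if

$$z-1+\lambda H(z)\ne0\qquad\text{for all }|z|\ge1,\ 0<\lambda\le1 .$$

This is the usual root condition for quadratics whose curvature is at most that of the walls. Letting $z$ run along $[1,\infty)$ shows that it implies $H(1)>0$.

AggMo with separate learning rates (Lucas et al., Section 4) has

$$H(z)=\frac1K\sum_{i=1}^K\frac{\gamma^{(i)}}{1-\beta^{(i)}/z},\qquad \gamma^{(i)}>0,\quad 0\le\beta^{(i)}<1 .$$

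Classical momentum (CM) is the case $K=1$. Nesterov momentum, observed at its gradient evaluation points, has $H(z)=\gamma\big(1+\beta/(1-\beta/z)\big)$. By *standard AggMo* we mean the recommended choice $\gamma^{(i)}=\gamma$ and $\beta^{(i)}=1-10^{1-i}$.

**Terminal velocity.** The worst-case terminal velocity is

$$V_k(h,\varepsilon)=\inf_{d,\,\Gamma}\ \liminf_{t\to\infty}\frac{x_t}{t}.$$

The method may depend on $k$ and $\varepsilon$, but not on the floor. The straight floor gives $V_k\le\varepsilon H(1)$.

## 3 Light damping through weighted AggMo

For constants $B,\Lambda\ge1$, set

$$v=(\varepsilon/\Lambda)^{1/(k+1)},\qquad \gamma=2-2\cos1,\qquad b=Bv^{k-2},\qquad \delta=1-\beta=\gamma\varepsilon/v. \tag{3}$$

We use the damping vector $[0,\beta]$ with learning rates $\gamma^{(1)}=2\gamma b/\beta$ and $\gamma^{(2)}=2\gamma(1-b\delta/\beta)$. Both are positive for small $\varepsilon$. With $d_t=\theta_t-\theta_{t-1}$ and $g_t=\nabla f(\theta_t)$, the update is

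$$d_{t+1}=\beta d_t-\gamma\big(g_t+b(g_t-g_{t-1})\big),\qquad d_0=g_{-1}=0. \tag{4}$$

In this form, $b=0$ gives CM and $b=\beta$ gives Nesterov momentum.

**Choosing the weights.** The following heuristic explains (3). At speed $v$, a bend pushes the iterate a distance of order $v^2$ up the wall. Ripples in the floor that resonate with the optimizer have wavelength of order $v$, and hence height $O(v^k)$. Under damping $b$, they excite oscillations of size $v^k/b$. Keeping these at order $v^2$ calls for $b\gtrsim v^{k-2}$.

The same damping causes a drag of order $bv^3$ in bends. Balancing this against $\varepsilon$ gives $v^{k+1}\approx\varepsilon$. CM can obtain damping only from $1-\beta$, which causes drag on straight stretches too.

## 4 Terminal velocity analysis

Throughout, $k\ge3$ and $0<\varepsilon\le\varepsilon_k$. The constants $\varepsilon_k$ and $C_k$ depend only on $k$.

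### 4.1 A speed limit

**Theorem 1.** *Every stable method satisfies $V_k(h,\varepsilon)\le C_k\varepsilon^{1/(k+1)}$.*

Appendix A constructs the slow valley in $\mathbb R^3$. It depends on the method, begins straight, and gradually winds into a slightly corrugated helix. Stability forces the iterates to press against the wall of some helix with force at least of order $v^2$. The corrugation tilts the wall by an angle of order $v^{k-1}$ wherever a gradient is evaluated, which produces a drag of order $v^{k+1}$.

### 4.2 Attaining the limit

**Theorem 2.** *There are $B$ and $\Lambda$, depending only on $k$, for which the two-velocity AggMo (3)–(4) is stable and has the following property. For every floor in every dimension, all iterates lie within $16v^2$ of the floor, and $x_t-x_{t-1}\ge v/50$ for all large $t$. Consequently,*

$$\sup_{h\ \mathrm{stable}}V_k(h,\varepsilon)=\Theta_k\big(\varepsilon^{1/(k+1)}\big).$$

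The difficulty is that the damping is very weak. An oscillation survives for order $v^{2-k}$ steps, while a bend can take only $1/v$ steps. For large $k$, the oscillation must pass through many bends without being amplified. Appendix C proves this using two almost conserved quantities: an action for the motion across the valley and an energy for the motion along it.

### 4.3 Comparison with other optimizers

**Theorem 3.** *For every stable choice of hyperparameters:*

1. *CM has $V_k\le C_k\varepsilon^{1/k}$.*
2. *Nesterov momentum has $V_k\le C_k\varepsilon^{1/3}$.*
3. *Standard AggMo with $K$ velocities has $V_k\le C_k\sqrt{K\varepsilon}$.*

The proof is in Appendix B. Already for $k=3$, weighted AggMo guarantees speed of order $\varepsilon^{1/4}$, while CM and Nesterov momentum cannot guarantee more than order $\varepsilon^{1/3}$. We do not claim that the bounds in Theorem 3 are tight.

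## 5 Related work

Extrapolating along a valley goes back to the ravine method of Gelfand and Tsetlin, which Attouch and Fadili (2022) relate to Nesterov's method. Wen et al. (2024) proposed river valleys as a model of language model training. The closest work to ours is Lu et al. (2026), who show that momentum permits a larger learning rate, and so faster progress, along a slowly turning river. We use a more special landscape and determine the optimal speed over a whole class of methods, at each order of smoothness.

Danilova (2022) obtained guarantees for AggMo that match those known for CM. The update (4) is not new: it is also the quasi-hyperbolic momentum of Ma and Yarats (2019). Our contributions are the scaling (3), its optimality, and the separations in Theorem 3.

Several proof ideas come from elsewhere. Treating optimizers as linear systems follows Lessard et al. (2016). Prescribing a rotating trajectory and fitting an objective to it follows Goujaud et al. (2023). Lemma 2 uses the classical Kramers–Kronig relation. Appendix C adapts Kruskal's (1962) loop-integral invariant and the modulated Fourier expansions of Hairer and Lubich (2000). Energies from the Verlet integrator have also been applied to CM on strongly convex objectives (arXiv:2612.10227).

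## 6 Conclusion

In round valleys whose floors have $k\ge3$ bounded derivatives, the best worst-case terminal velocity of a stable method of the form (2) has order $\varepsilon^{1/(k+1)}$. AggMo reaches it with two unequally weighted velocities, and further velocities can improve only the constant. Classical and Nesterov momentum both fall short by a power of $\varepsilon$.

## Appendix A: Speed Limit Proof

Fix a stable method and a target speed $v\in(0,1]$. Define

$$S(z)=\frac{z-1}{z-1+H(z)},\qquad a(\omega)=\frac14\min\Big\{\frac v\omega,\Big(\frac v\omega\Big)^k\Big\}.$$

The first lemma builds a slow valley from one frequency. The second finds a suitable frequency.

**Lemma 1.** *There is $\eta_k>0$ with the following property. Let $\omega\in(0,\pi)$, write $S=S(e^{i\omega})$ and $a=a(\omega)$, and suppose $\operatorname{Im}S>0$. Then $V_k(h,\varepsilon)\le v$ if either*

*(a) $\varepsilon\le(\omega/v)a^2\operatorname{Im}S$ and $2\varepsilon\omega|S|\le v\operatorname{Im}S$, or*

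*(b) $\varepsilon\le\eta_kv^{k-1}\min\{a|S|,1/2\}$.*

**Proof.** If $\varepsilon H(1)\le v$, the straight floor suffices. Otherwise put $F=\varepsilon-v/H(1)\in(0,\varepsilon)$. Let $\rho=0$ in case (a) and $\rho=\eta_kv^{k-1}$ in case (b). Take $d=2$ and identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product.

*Speed and amplitude.* Fix a smooth nondecreasing $\chi$ that is zero on $(-\infty,1]$, positive on $(1,\infty)$, and one on $[2,\infty)$. Set $w=H(1)(\varepsilon-F\chi^2)\ge v$. Let $\tilde\alpha$ be the positive solution of

$$\tilde\alpha^2(\omega/w)\operatorname{Im}S+\rho|S|\tilde\alpha=F, \tag{5}$$

and put $\alpha=\chi\tilde\alpha$. The function $\tilde\alpha$ is smooth and bounded away from zero. In either case, substituting $a\sqrt{w/v}$ makes the left side of (5) at least $\varepsilon$. Hence $\tilde\alpha\le a\sqrt{w/v}$, and

$$\alpha(\omega/w)^j\le a(\omega/v)^j\le\tfrac14\qquad(1\le j\le k). \tag{6}$$

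*The trajectory.* Let $N$ be a large integer. Fix a smooth function $m$ with $m(t)=0$ for $t\le0$ and $m(t)=t$ for $t\ge1$. For real $t$, define

$$q(t)=-\frac{\alpha(t/N)e^{i\omega t}}{e^{i\omega}-1+H(e^{i\omega})},\qquad \zeta(t)=\varepsilon m(t)-F\int_0^t\chi(s/N)^2\,ds,$$

$$r(t)=q(t+1)-q(t),\qquad \nu(t)=F\int_t^{t+1}\chi(s/N)^2\,ds,$$

$$x(t)=\sum_jh_j\zeta(t-j),\qquad y(t)=-\sum_jh_jq(t-j).$$

At integers $t\ge0$, the points $(x(t),y(t))$ are exactly the iterates that (2) produces from the gradients $(\nu(t)-\varepsilon,r(t))$. Their $x$-increments tend to $H(1)(\varepsilon-F)=v$. It remains to find a floor for which $n(x(t),y(t))=(\nu(t),r(t))$ at these times.

*A first floor.* Put $X=x-\nu$ and $Y=y-r$. Below, $\alpha,w,\chi$ are evaluated at $t/N$, and $o(1)$ refers to $N\to\infty$ with everything else fixed. Since $h$ is summable, uniformly in $t\ge N/2$,

$$r=-S\alpha e^{i\omega t}+o(1),\qquad Y^{(j)}=(i\omega)^j\alpha e^{i\omega t}+o(1)\quad(0\le j\le k),$$

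$$X'=w+o(1),\qquad X^{(j)}=o(1)\quad(2\le j\le k).$$

Also, $r$, $\nu$ and $Y$ vanish for $t\le N-1$. Define $c_0(X(t))=Y(t)$ for $t\ge N/2$ and extend it by zero to the left. This function is smooth, and

$$c_0^{(j)}(X(t))=(i\omega/w)^j\alpha e^{i\omega t}+o(1)\qquad(1\le j\le k). \tag{7}$$

*Correcting the tangents.* We need $(\nu,r)$ to be orthogonal to the floor at $X(t)$. For integers $t\ge N$, define the defect

$$\Delta_t=\frac{\nu(t)+\langle r(t),c_0'(X(t))\rangle}{|r(t)|}.$$

Write $\chi_+=\chi((t+1)/N)>0$. For real $A\ge0$ and $A'$, we have $|Ae^{i\omega}-A'|\ge A\sin\omega$. Thus $|r(t)|$ is at least a constant multiple of $\chi_+$, with the constant independent of $N$. Also $\nu(t)\le F\chi_+^2$.

Fix $\vartheta>0$. Where $\chi_+\le\vartheta$, these bounds and (7) give $|\Delta_t|\le O(\vartheta)+o(1)$. Where $\chi_+\ge\vartheta$, equations (5) and (7) give

$$\Delta_t=\frac{F\chi^2-\alpha^2(\omega/w)\operatorname{Im}S}{\alpha|S|}+o(1)=\rho\chi+o(1).$$

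As $\vartheta$ is arbitrary, $\sup_t|\Delta_t|\le\rho+o(1)$.

Fix a smooth $\psi$ supported in $[-1,1]$ with $\psi(0)=0$ and $\psi'(0)=1$. Set

$$c(\xi)=c_0(\xi)-\sum_{t\ge N}\Delta_t\,\frac{r(t)}{|r(t)|}\,\frac v4\,\psi\Big(\frac{4(\xi-X(t))}v\Big).$$

For large $N$ the summands have disjoint supports. Therefore $c(X(t))=Y(t)$ and $\nu(t)+\langle r(t),c'(X(t))\rangle=0$ at all integers $t\ge N$. Choose $\eta_k$ so that $\eta_k4^{k-1}\max_{1\le j\le k}\|\psi^{(j)}\|_\infty\le1/2$. By (6) and (7), $|c^{(j)}|\le3/4+o(1)$ for $1\le j\le k$, so $c$ defines a floor.

*Nearest points.* For integers $0\le t\le N-1$, the values $x(t)$ form the beginning of a fixed sequence whose increments tend to $\varepsilon H(1)>0$. For large $N$ they are all at most $x(N-1)$. These iterates therefore lie on the straight part of the floor, as required.

For $t\ge N$ we apply (1). A competing nearest point must have its parameter within $2|(\nu,r)|$ of $X(t)$, and this distance is bounded independently of $N$. In case (b), (5) gives $|r|\le F/\rho+o(1)\le1/2+o(1)$, while $|c''|\le1$. In case (a), (5) and (7) give, on the relevant interval,

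$$|r|\max|c''|\le\alpha^2|S|(\omega/w)^2+o(1)\le\frac{\varepsilon\omega|S|}{v\operatorname{Im}S}+o(1)\le\tfrac12+o(1).$$

In both cases $\Gamma(X(t))$ is the unique nearest point. The prescribed gradients are thus the true gradients. ∎

**Lemma 2.** *There is $\omega\in(0,\pi)$ with $\operatorname{Im}S(e^{i\omega})>0$ and $a(\omega)|S(e^{i\omega})|\ge v^2/(4(2k)^k)$.*

**Proof.** Let $\Sigma(s)=S\big((1+s)/(1-s)\big)$. This function is analytic in the right half-plane, and bounded and continuous on its closure. It satisfies $\Sigma(1)=1$ and $\Sigma(s)=O(|s|)$ at zero, and it has no other zero.

It takes no negative value, since $S(z)=-t<0$ would violate stability with $\lambda=t/(1+t)$. Its principal square root therefore has positive real part. Harnack's inequality between $s=v$ and $s=1$ gives $\Sigma(v)\ge v^2$.

Let $\Phi=\Sigma^{1/k}$ be the principal root. Integrating $\Phi(s)/(s(s^2-v^2))$ around the half-plane gives

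$$\Phi(v)=\frac2\pi\int_0^\infty\frac{\operatorname{Im}\Phi(iv\xi)}{\xi(1+\xi^2)}\,d\xi .$$

The arcs at zero and infinity contribute nothing, because $\Phi(s)=O(|s|^{1/k})$ and $\Phi$ is bounded.

The point $s=iv\xi$ corresponds to $\omega=2\arctan(v\xi)\le2v\xi$. Moreover, $\operatorname{Im}\Phi>0$ exactly where $\operatorname{Im}\Sigma>0$. If the lemma failed, we would have

$$\operatorname{Im}\Phi(iv\xi)\le\frac{v^{2/k}}k\max\{\xi^{1/k},\xi\}\qquad\text{for all }\xi>0.$$

Then $\Phi(v)\le\frac2{\pi k}\big(k+\frac\pi4\big)v^{2/k}<v^{2/k}$, contradicting $\Sigma(v)\ge v^2$. ∎

**Proof of Theorem 1.** Choose $v$ so that $\varepsilon=\eta_kv^{k+1}/(4(2k)^k)$. For small $\varepsilon$ we have $v\le1$. The frequency from Lemma 2 then satisfies Lemma 1(b). ∎

## Appendix B: Comparison Proof

**Proof of Theorem 3.** For $z=e^{i\omega}$ and $\delta=1-\beta$, let

$$p_\beta=\frac{(z-1)(z-\beta)}z=-(1+\beta)(1-\cos\omega)+i\delta\sin\omega .$$

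For $0<\omega\le1$ we have $|p_\beta|\asymp\omega(\omega+\delta)$, uniformly in $\beta\in[0,1)$. Stability implies $H(-1)<2$. Implied constants in this appendix are absolute.

*Classical momentum.* Set $v=\pi(4\varepsilon)^{1/k}$. We may assume $H(1)=\gamma/\delta>v/\varepsilon$, since otherwise the straight floor suffices. Because $\gamma<2(1+\beta)$, some $\omega\in(0,\pi)$ has $\operatorname{Re}p_\beta=-\gamma$. There,

$$S=\frac{p_\beta}{p_\beta+\gamma}=1+\frac{iH(1)}{\sin\omega},\qquad a\ge\tfrac14(v/\pi)^k=\varepsilon .$$

Hence $(\omega/v)a^2\operatorname{Im}S\ge a^2H(1)/v\ge\varepsilon$. Also $|S|\le2\operatorname{Im}S$ and $4\pi\varepsilon\le v$. Lemma 1(a) applies.

*A common step.* For the other two methods put $R=(z-1)/H(z)$, so that $S=R/(1+R)$. We will show that, for $0<\omega\le1$,

$$|R|\gtrsim\omega^2,\qquad \operatorname{Im}R\gtrsim\phi(\omega)|R|, \tag{8}$$

where $\phi(\omega)=\omega$ for Nesterov momentum and $\phi(\omega)=1/K$ for standard AggMo.

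Given (8), take $\omega=v$ if $|R(e^{iv})|\le1$. Otherwise, use $R(1)=0$ to choose $\omega<v$ with $|R|=1$. In either case $a=v/(4\omega)$ and $v^2\lesssim|R|\le1$. Since $\operatorname{Im}S=\operatorname{Im}R/|1+R|^2$,

$$\frac\omega va^2\operatorname{Im}S\gtrsim\frac{v^3\phi(\omega)}\omega,\qquad \frac{v\operatorname{Im}S}{\omega|S|}\gtrsim\frac{v\phi(\omega)}\omega .$$

So Lemma 1(a) applies when $\varepsilon$ is a small enough multiple of $v^3$ or of $v^2/K$, respectively. This gives the stated bounds. If the second choice would require $v>1$, the bound follows from Theorem 1 instead.

*Nesterov momentum.* Here $R=p_\beta/(\gamma q)$ with $q=1+\beta-\beta/z$. We have $1\le|q|\le3$ and $\gamma<2$. Moreover,

$$\operatorname{Im}(p_\beta\bar q)=\sin\omega\,\big(\delta+2\beta(1-\cos\omega)\big)\gtrsim\omega(\delta+\omega^2)\gtrsim\omega|p_\beta| .$$

This proves (8).

*Standard AggMo.* Write $p_i=p_{\beta^{(i)}}$. Then $1/R=(\gamma/K)\sum_i1/p_i$ and $\gamma<4$, so $|R|\gtrsim\omega^2$.

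Let $j$ be the last index with $1-\beta^{(j)}\ge\omega$. Then $\operatorname{Im}p_j\asymp|p_j|$. Either $j=K$ or $1-\beta^{(j)}<10\omega$, so $|p_j|\lesssim|p_i|$ for all $i$. Every $1/p_i$ has negative imaginary part, and therefore

$$-\operatorname{Im}\frac1R\gtrsim\frac{\gamma}{K|p_j|}\gtrsim\frac1{K|R|}.$$

This is the second part of (8). ∎

## Appendix C: Attainment Proof

We use the parameters (3). Constants in $O(\cdot)$ depend only on $k$. We choose $B$, then $\Lambda$, and then take $\varepsilon$ small. The notation $o(\cdot)$ refers to this last limit, uniformly over floors, dimensions and times. In particular, we may assume $b,\delta\le v^{1/2}$, and we have $\delta=o(b)$.

Write $n_t=n(\theta_t)$ and $\partial^2\theta_t=\theta_{t+1}-2\theta_t+\theta_{t-1}$. For $t\ge1$, equation (4) reads

$$\partial^2\theta_t=-\gamma n_t-\gamma b(n_t-n_{t-1})-\delta d_t+\gamma\varepsilon e_x. \tag{9}$$

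Let $\tau_t$ be the forward unit tangent at the point of $\Gamma$ nearest to $\theta_t$. It satisfies $\langle e_x,\tau_t\rangle\in[1/\sqrt2,1]$. Define

$$\sigma_t=\langle d_t,\tau_t\rangle,\qquad u_t=\max\big\{\varepsilon^{2/5},\ \max_{s\le t}|d_s|\big\}.$$

**Filters.** A sequence has *order $m$* if it equals $F(s,s)$ for $s\in\mathbb Z$, where

$$F(s,\varphi)=\sum_{l=0}^m\sum_{|j|\le m}F_{lj}\,s^le^{ij\varphi}.$$

The numbers $e^{ij}$ are distinct, so the sequence determines $F$. Fix $m=(k+1)m_{2k^2}$, where $m_0=0$ and $m_{i+1}=km_i+2$.

Scalar sequences of order $m$ form a finite-dimensional space, so every linear functional on it is a finite combination of point evaluations. There are therefore finitely supported convolution filters $A_1,\dots,A_m,D$ such that, for every sequence $\eta$ of order $m$,

$$(A_j\eta)_0=F_{0j},\qquad (D\eta)_0=\partial_sF(0,0).$$

They act on vectors coordinatewise. Each $A_j$ annihilates quadratic polynomials. By taking real parts and using the reflection $(s,\varphi)\mapsto(-s,-\varphi)$, we can arrange that

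$$(D\eta)_t=\sum_{j\ge1}\mu_j(\eta_{t+j}-\eta_{t-j}),\qquad \mu_j\in\mathbb R,\quad \sum_j2j\mu_j=1.$$

Choose $\ell=\ell(k)$ so that all these filters are supported in $[-\ell+2,\ell-2]$. They are used only in the analysis.

Call a time $t$ *regular* if $t>\ell$, $u_t\le3v$, and $|n_s|\le4u_t^2$ whenever $|s-t|\le\ell$. In Lemmas 3–6, $t$ is regular and $u=u_t$. Note that $\delta u=O(\varepsilon)$ and $\varepsilon=o(u^2)$.

**Lemma 3 (leading-order motion).** *For $-\ell\le s\le\ell+1$,*

$$\theta_{t+s}=\theta_t+s\sigma_t\tau_t+O(u^2),\qquad \langle n_{t+s},\tau_t\rangle=O(u^3). \tag{10}$$

*There are also a complex vector $a=O(u^2)$, a real vector $\bar n$ with $|\bar n|\le u^2/\gamma$, and a quadratic polynomial $Q$, such that on this range*

$$n_{t+s}=\bar n+2\operatorname{Re}(ae^{is})+o(u^2),\qquad \theta_{t+s}=Q(s)+2\operatorname{Re}(ae^{is})+o(u^2). \tag{11}$$

**Proof.** By (9), second differences on this window are $O(u^2)$. The points $\theta_{t-1}$ and $\theta_t$ are within $O(u^2)$ of $\Gamma$ and at most $u$ apart, so $d_t=\sigma_t\tau_t+O(u^2)$. This gives the first part of (10). It also gives $n_{t+s}=O(u^2)$ and $\tau_{t+s}-\tau_t=O(u)$, which imply the second part.

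Let $p=\theta_t-n_t$, and let $\kappa$ be the curvature vector of $\Gamma$ at $p$. Then $|\kappa|\le1$ and $\kappa\perp\tau_t$. The point nearest to $\theta_{t+s}$ lies at signed arclength $L_s=s\sigma_t+O(u^2)$ from $p$. Since $k\ge3$,

$$\theta_{t+s}=p+L_s\tau_t+\tfrac12s^2\sigma_t^2\kappa+n_{t+s}+O(u^3).$$

Equation (9) gives $\partial^2\theta=-\gamma n+o(u^2)$. Projecting orthogonally to $\tau_t$ yields

$$(\partial^2+\gamma)n=-\sigma_t^2\kappa+o(u^2).$$

By the choice of $\gamma$, the homogeneous solutions are $e^{\pm is}$. This proves the first part of (11), with $\bar n=-\sigma_t^2\kappa/\gamma$. Summing $\partial^2\theta=-\gamma n+o(u^2)$ twice proves the second. ∎

**Lemma 4 (a polynomial model).** *There are a real polynomial $P$ and a real sequence $\Theta$ such that $\Theta$, $P(\Theta)$ and $\nabla P(\Theta)$ have order $m$. They satisfy $\Theta_0=\theta_t$ and $\nabla P(\Theta_0)=n_t+O(u^{k+1})$. For $|s|\le\ell$,*

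$$\theta_{t+s}=\Theta_s+O(u^k),\quad n_{t+s}=\nabla P(\Theta_s)+O(u^k),\quad U(\theta_{t+s})=P(\Theta_s)+O(u^{k+2}).$$

**Proof.** Move the origin to $p=\theta_t-n_t$. Let $\tilde\Gamma$ be the Taylor polynomial of $\Gamma$ of degree $k-1$ there. By the implicit function theorem, the equation

$$\langle\theta-\tilde\Gamma(X),\tilde\Gamma'(X)\rangle=0$$

defines a smooth foot point for $\theta$ near the origin. Let $\tilde n$ be $\theta$ minus this foot point, and let $\tilde U=|\tilde n|^2/2$. Then $\nabla\tilde U=\tilde n$, and the derivatives of $\tilde U$ up to order $k+2$ are $O(1)$.

At the true foot point of $\theta_{t+s}$, we have $\Gamma-\tilde\Gamma=O(u^k)$ and $\Gamma'-\tilde\Gamma'=O(u^{k-1})$. The displayed equation therefore has residual $O(u^k+u^2u^{k-1})$ there. Its $X$-derivative is bounded away from zero, so

$$\tilde n(\theta_{t+s})=n_{t+s}+O(u^k),\qquad \tilde U(\theta_{t+s})=U(\theta_{t+s})+O(u^{k+2}),$$

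with no error at $s=0$. Let $P$ be the Taylor polynomial of $\tilde U$ of degree $k+1$ at the origin. At distance $O(u)$, it changes values by $O(u^{k+2})$ and gradients by $O(u^{k+1})$.

Write $\nabla P(\theta)=\Pi\theta+q(\theta)$, where $\Pi=I-\tau_t\tau_t^\top$ and $q$ has no constant or linear term. For a sequence $\eta$, define

$$\Phi(\eta)_s=-\gamma q(\eta_s)-\gamma b\big(\nabla P(\eta_s)-\nabla P(\eta_{s-1})\big)-\delta(\eta_s-\eta_{s-1})+\gamma\varepsilon e_x .$$

Let $T\eta$ solve $(\partial^2+\gamma\Pi)T\eta=\Phi(\eta)$ on $\mathbb Z$, with values $\theta_{t-1}$ and $\theta_t$ at $s=-1$ and $s=0$. The characteristic roots are $e^{\pm i}$ and a double root at $1$. Hence $T$ maps order $m_i$ into order $m_{i+1}$.

Use the maximum norm on $|s|\le\ell$. By (9), the true trajectory is a fixed point of $T$ up to $O(u^k)$. On sequences of size $O(u)$, the map $T$ has Lipschitz constant $O(u+b+\delta)=O(v^{1/2})$. Thus $\Theta=T^{2k^2}(0)$ differs from the trajectory by $O(v^{k^2}u+u^k)$. This is $O(u^k)$, because $u\ge\varepsilon^{2/5}\ge v^k$.

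Finally, within $O(u^k)$ of the trajectory we have $\nabla P=O(u^2)$ and $\nabla^2P=O(1)$. These bounds give the remaining estimates. ∎

Extend the inner product to complex vectors so that it is conjugate-linear in the first argument. Define the *action*

$$I_t=\sum_{j=1}^mj\operatorname{Im}\big\langle(A_j\theta)_t,(A_j\theta)_{t+1}\big\rangle .$$

**Lemma 5 (action).** *If $B$ is large enough, then $I_t\le(1-\gamma b)I_{t-1}+\gamma bu^4$. Moreover, if $I_t\le u^4$, then $|n_{t+s}|\le4u^2$ for $-\ell\le s\le\ell+1$.*

**Proof.** Apply $A_j$ to (9). The constant term disappears. Since $A_j\theta=O(u^2)$ by (10),

$$I_t-I_{t-1}=-\gamma\sum_jj\operatorname{Im}\Big\langle(A_j\theta)_t,\ (A_jn)_t+b\big((A_jn)_t-(A_jn)_{t-1}\big)\Big\rangle+O(\delta u^4). \tag{12}$$

Let $F(s,\varphi)$ represent $\Theta$. It is real, and $\nabla P(F)$ represents $\nabla P(\Theta)$. Parseval's identity gives

$$0=\frac1{2\pi}\int_0^{2\pi}\partial_\varphi\big[P(F(0,\varphi))\big]\,d\varphi=2\sum_{j=1}^mj\operatorname{Im}\big\langle(A_j\Theta)_0,(A_j\nabla P(\Theta))_0\big\rangle .$$

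Both factors in each product are $O(u^2)$. By Lemma 4, they differ from $(A_j\theta)_t$ and $(A_jn)_t$ by $O(u^k)$. So the part of the sum in (12) that does not contain $b$ is $O(u^{k+2})$.

By (11), for $|s|\le1$, both $(A_1\theta)_{t+s}$ and $(A_1n)_{t+s}$ equal $ae^{is}+o(u^2)$. The corresponding terms with $j\ge2$ are $o(u^2)$. Hence $I_{t-1}$ and $I_t$ both equal $|a|^2\sin1+o(u^4)$, and the part of (12) containing $b$ is $-\gamma b|a|^2\sin1+o(bu^4)$. It follows that

$$I_t=(1-\gamma b)I_{t-1}+O(u^{k+2})+o(bu^4).$$

Since $u^{k+2}\le3^{k-2}bu^4/B$, a large $B$ gives the first claim. If $I_t\le u^4$, then (11) gives

$$|n_{t+s}|\le\big(1/\gamma+2/\sqrt{\sin1}+o(1)\big)u^2<4u^2. \qquad\blacksquare$$

Next define the *energy*

$$E_t=\sum_j\mu_j\Big(\sum_{i=1}^jG^i_t+\gamma\sum_{s=t-j}^{t+j-1}U(\theta_s)\Big),$$

$$G_t^i=\sum_{s=t+1-i}^{t}\langle d_s,d_{s+i-1}\rangle-\sum_{s=t+1-i}^{t-1}\langle d_s,d_{s+i}\rangle .$$

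**Lemma 6 (energy).** *We have $E_t=\sigma_t^2/2+O(u^3)$. If $\Lambda$ is large enough in terms of $B$ and $k$, then*

$$\Big|E_{t+1}-E_t-\gamma\varepsilon\sigma_t\big(\langle e_x,\tau_t\rangle-\sigma_t/v\big)\Big|\le\frac{\gamma\varepsilon u}{200}. \tag{13}$$

**Proof.** By (10), $G_t^i=\sigma_t^2+O(u^3)$. Together with $U(\theta_s)=O(u^4)$ and $\sum_jj\mu_j=1/2$, this proves the first claim.

Direct subtraction gives $G^i_{t+1}-G^i_t=\langle d_{t+1}-d_t,\ d_{t+i}+d_{t+1-i}\rangle$. Therefore

$$E_{t+1}-E_t=\langle\partial^2\theta_t,(D\theta)_t\rangle+\gamma\,(D[U(\theta)])_t .$$

On the model, $D$ obeys the exact chain rule $(D[P(\Theta)])_0=\langle\nabla P(\Theta_0),(D\Theta)_0\rangle$. Since $n_t=O(u^2)$ and $(D\theta)_t=O(u)$, Lemma 4 transfers this to

$$(D[U(\theta)])_t=\langle n_t,(D\theta)_t\rangle+O(u^{k+2}).$$

By (10), $(D\theta)_t=\sigma_t\tau_t+O(u^2)$ and $\langle n_t-n_{t-1},(D\theta)_t\rangle=O(u^4)$. Substituting (9) and using $\delta=\gamma\varepsilon/v$, we bound the left side of (13) by

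$$O(u^{k+2}+bu^4+\varepsilon u^2)=O(B/\Lambda+v)\,\varepsilon u .$$

This is small enough for large $\Lambda$ and small $\varepsilon$. ∎

**Proof of Theorem 2.**

*Stability.* At curvature $\lambda\in(0,1]$, the characteristic polynomial is

$$z^2-\big(1+\beta-\lambda\gamma(1+b)\big)z+\beta-\lambda\gamma b.$$

For small $\varepsilon$, it is positive at $z=\pm1$ and its constant term lies in $(0,1)$. Both roots therefore lie in the open unit disc.

*Every $t>\ell$ is regular.* Up to time $2\ell+1$, all $d_s$ and $n_s$ are $O(\varepsilon)$. So $\ell+1$ is regular, and $I_\ell=O(\varepsilon^2)\le u_\ell^4$.

Suppose that $\ell+1,\dots,t$ are regular. Since $u_s$ is nondecreasing, Lemma 5 gives $I_t\le u_t^4$ by induction. It then gives the bound on $n$ required at time $t+1$.

We also have $|d_t|\le2v$. Otherwise, let $s<t$ be the last time with $|d_s|\le3v/2$. By (13), $E$ does not increase from time $s+1$ to time $t$. Thus $|d_t|\le3v/2+O(v^2)$, a contradiction.

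It follows that $u_{t+1}\le3v$, so $t+1$ is regular. This proves $u_t\le2v$ and $|n_t|\le16v^2$ for all $t$.

*The motion starts forward.* Let $u_0=\varepsilon^{2/5}$. While $t>\ell$ and $u_t=u_0$, equations (9) and (10) give

$$\begin{aligned}\sigma_{t+1}-\sigma_t&=\langle\partial^2\theta_t,\tau_t\rangle+\langle d_{t+1},\tau_{t+1}-\tau_t\rangle\\&=\gamma\varepsilon\langle e_x,\tau_t\rangle+O(\delta u_0+u_0^3)\ \ge\ \gamma\varepsilon/2 .\end{aligned}$$

Here we used $\langle\tau_t,\tau_{t+1}-\tau_t\rangle=O(u_0^2)$ and $\delta u_0+u_0^3=o(\varepsilon)$. Since $\sigma_{\ell+1}=O(\varepsilon)$, there is a first time $t_0$ with $|d_{t_0}|>u_0$, and $\sigma_{t_0}=u_{t_0}+O(u_{t_0}^2)$.

*The speed never collapses.* By (13),

$$E_{t+1}-E_t\ge\gamma\varepsilon u_t/200\qquad\text{whenever }u_t/16\le\sigma_t\le v/2. \tag{14}$$

We claim that $\sigma_t\ge u_t/16$ for all $t\ge t_0$. Suppose this first fails at time $t$, and put $u=u_t$. Since $\sigma$ changes by $O(u^2)$ per step, $\sigma_t$ is still positive and $|d_t|<u$. The maximum $u$ was therefore attained at a time in $[t_0,t)$, when $\sigma\ge u/2$.

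Let $s<t$ be the last time with $\sigma_s\ge u/8$. The running maximum equals $u$ throughout $[s,t]$, and (14) applies at all times strictly between $s$ and $t$. Hence $E_t\ge E_{s+1}$. This gives $\sigma_t\ge u/8-O(u^2)$, a contradiction.

*The speed reaches order $v$.* If $u_t\le v/2$ for all $t$, then (14) applies at every $t\ge t_0$ and $E_t\to\infty$. This contradicts Lemma 6. So for all large $t$ we have $u_t>v/2$ and $\sigma_t\ge v/32$. Therefore

$$x_t-x_{t-1}=\sigma_t\langle e_x,\tau_t\rangle+O(v^2)\ge v/50 .$$

Together with Theorem 1, this completes the proof. ∎

### C.1 Open Questions on Terminal Velocity

**Walls that are not round.** The proof of Theorem 2 uses the fact that all transverse directions oscillate at the same frequency. Unequal wall curvatures allow resonances between these directions. We do not know whether positive weights then remain optimal for every $k$.

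**Methods outside the model.** Theorem 1 does not cover schedules, restarts, or kernels that are not summable. It applies to stable instances of the Beta-Averaged Momentum of Lucas et al. when the second shape parameter exceeds one. The remaining shape parameters are not treated here.
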